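# The Cost of Transforming Normal Data to an Interval in Polynomial Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial density estimates for data on the real line are often formed after mapping the data to $[-1,1]$. We determine how much can be gained by choosing this map well. Let $M_\ell$ be the polynomial degree needed to approximate two distinct normal distribution functions to accuracy $e^{-\ell}$ after a common increasing change of variables. We prove that $\sum_\ell 1/M_\ell$ is bounded by a constant independent of the change of variables. Conversely, if $n_\ell/\ell$ is nondecreasing and $\sum_\ell 1/n_\ell\le1$, one explicit map attains degree $O(n_\ell)$ for every finite mixture of normal and Student densities. The least possible value of $\max_{L_1\le\ell\le L_2}M_\ell/\ell$ is asymptotic to $(4/\pi^2)\log(L_2/L_1)$ as $L_1$ and $L_2/L_1$ tend to infinity. Finally, if $r_N/\log N$ is nondecreasing, a fixed smooth map can give the truncated Legendre series estimate an integrated square error $O_P(r_N/N)$ on $[-1,1]$ at every normal density if and only if $\sum_N1/(Nr_N)<\infty$.

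## 1 Introduction

A large data set is easier to store and analyze once it has been replaced by a short list of averages. Orthogonal series density estimation provides such a list. The coefficients can be accumulated in one pass, those of separate batches can be pooled, and models can be fitted after the observations have been discarded.

Mäkinen and Holmström (2017) base a fitting method on this idea. They map the data to $[-1,1]$, compute Legendre coefficients, truncate the series by the rule of Hart (1985), and fit a parametric model to the result. They regard the first step as involving no loss of generality and use

$$\phi(x)=\kappa x/\sqrt{1-x^2}. \tag{1}$$

The choice of $\phi$ nevertheless governs both the length of the expansion and its accuracy. A single known density can be made uniform, and one coefficient then suffices. In this method, however, the map is chosen before the model and cannot be revised as more data arrive. It must therefore serve several densities at several accuracies. We ask how well any map can do so.

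Particular maps have been studied extensively. Boyd (1982, 1987) analyzed (1) and related maps, including the gain from letting the scale depend on the degree. In numerical integration, the transformation of Iri et al. (1987) gives errors of order $\exp(-c\sqrt M)$ with $M$ nodes. Mori (1978) improved the exponent to $cM/(\log M)^2$. By iterating transformations, Murota and Iri (1982) reached exponents such as $cM/(\log M(\log\log M)^2)$. The double exponential rule of Takahasi and Mori (1974) and the rule of Ooura (2008) reach $cM/\log M$, with parameters that depend on $M$. Recently, Saleh (2026) studied transformations adapted to an individual function in Hermite approximation.

Less is known about lower bounds. The optimality theory of Sugihara (1997) concerns the worst case over a space of analytic functions, so it does not restrict what a map can do for a small parametric family. Optimizing over all maps for two distributions amounts to approximating a plane curve with a free choice of parametrization, a problem that goes back to Sendov (1971). We know of no earlier lower bound for the normal case.

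We show that any two normal distributions already impose a limit, with no smoothness assumption on the map. The limit excludes the exponent $cM/\log M$ for every fixed map, and even $cM/(\log M\log\log M)$. Every regular rate that it permits is attained, including rates faster than the fixed-map rates listed above. Over a long but finite range of accuracies we find the optimal constant, which is attained by a map of double exponential type.

Section 2 states the approximation results, and Section 3 gives their consequences for density estimation. Appendix A contains the complex analysis behind the lower bounds. The theorems are proved in Appendix B.

## 2 The cost of a transformation

### 2.1 An outline of the problem

A *transformation* is an increasing homeomorphism $\phi:(-1,1)\to\mathbb R$. It turns a continuous distribution function $G$ into $F=G\circ\phi$, with $F(-1)=0$ and $F(1)=1$. We call $\phi$ *smooth* if it has a continuous positive derivative. A density $g$ then becomes $f=(g\circ\phi)\phi'$.

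Fix two distinct normal distribution functions $G_0$ and $G_1$. With $\mathcal P_M$ denoting the real polynomials of degree at most $M$, define

$$E_M(\phi)=\max_{i=0,1}\ \min_{p\in\mathcal P_M}\ \max_{[-1,1]}|G_i\circ\phi-p|,\qquad M_\ell(\phi)=\min\{M\ge1:E_M(\phi)\le e^{-\ell}\}$$

for $\ell=1,2,\ldots$. If both transformed densities are within $e^{-\ell}$ in $L^1$ of $M$-term Legendre sums, then integration gives $M\ge M_\ell(\phi)$. Lower bounds for $M_\ell$ therefore apply however the coefficients are computed.

### 2.2 The lower bound

**Theorem 2.1.** *There is a constant $C$, depending only on the distinct normal distributions $G_0$ and $G_1$, such that every transformation satisfies*

$$\sum_{\ell=1}^\infty\frac1{M_\ell(\phi)}\le C. \tag{2}$$

Like Kraft's inequality for code lengths, (2) expresses a competition for space. In the variable $\arccos x$, accuracy $e^{-\ell}$ requires the observations of size about $\sqrt\ell$ to occupy a length at least proportional to $\ell/M_\ell$. Only the length $\pi$ is available for all scales together.

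The sum in (2) equals $\sum_M\lfloor\log(1/E_M)\rfloor/(M(M+1))$. An equivalent statement is thus

$$\sup_\phi\sum_{M=1}^\infty\frac{\log(1/E_M(\phi))}{M^2}<\infty. \tag{3}$$

This series is familiar from Beurling's theory of quasianalyticity, where its convergence is forced by vanishing on a set of positive measure (Koosis, 1988, Ch. VII). Here the transformed densities need not vanish, and either one alone can be made constant. The obstruction comes instead from a differential equation that links the two distributions.

### 2.3 The matching construction

Call a density $g$ *admissible* if $h(t)=g(\sinh t)\cosh t$ has a holomorphic extension that satisfies, for some $B,\beta,\eta>0$, one of the conditions

$$|h(t+iy)|\le B\exp(-\beta e^{\beta|t|}),\qquad |y|\le\eta, \tag{L}$$

$$|h(t+iy)|\le B\exp(-\beta|t|),\qquad |y|\le\eta\sqrt{1+t^2}. \tag{H}$$

Normal densities satisfy (L) for any $\eta<\pi/4$, because

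$$\operatorname{Re}\sinh^2(t+iy)=\sinh^2t\,\cos2y-\sin^2y. \tag{4}$$

Student densities satisfy (H) for small $\eta$, since the singularities of $h$ form a discrete set off the real axis with bounded real parts.

Suppose that a positive sequence $(n_\ell)$ satisfies

$$n_\ell/\ell\ \text{ is nondecreasing},\qquad\sum_\ell1/n_\ell\le1. \tag{5}$$

Put $a_j=\max(2^j/n_{2^j},2^{-j})$ for $j\ge0$. These numbers are nonincreasing, and $A=\sum_ja_j\le4$ by Cauchy condensation. With $s(t)=t/\sqrt{1+t^2}$, define

$$\phi^{-1}(z)=\psi(\operatorname{arsinh}z),\qquad\psi(t)=\frac1{2A}\sum_{j=0}^\infty a_j\left[s\Big(\frac t{j+1}\Big)+s\Big(\frac t{2^j}\Big)\right]. \tag{6}$$

Thus $\psi$ is an average, over the scale $\kappa$, of the inverses of the maps (1).

**Theorem 2.2.** *Under (5), formula (6) defines a real analytic smooth transformation. For every admissible $g$ and every $\ell\ge1$, the transformed density is uniformly within $e^{-\ell}/2$ of a polynomial of degree less than $Cn_\ell$. The constant $C$ depends only on $B,\beta,\eta$.*

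By linearity the conclusion extends to finite mixtures of admissible densities. In particular $M_\ell(\phi)\le Cn_\ell$. For sequences with $n_\ell/\ell$ nondecreasing, (2) is therefore the only restriction, up to a constant factor.

### 2.4 A finite range of accuracies

If the range of accuracies is known beforehand, the map can be tuned to it. The optimum is then the same for all pairs of normal distributions.

**Theorem 2.3.** *For any two distinct normal distributions, as the integers $L_1,L_2$ satisfy $L_1\to\infty$ and $L_2/L_1\to\infty$,*

$$\inf_\phi\ \max_{L_1\le\ell\le L_2}\frac{M_\ell(\phi)}\ell=\Big(\frac4{\pi^2}+o(1)\Big)\log\frac{L_2}{L_1}.$$

*The infimum is over all transformations. It is attained asymptotically by maps $\phi(x)=\kappa\sinh(\gamma\arcsin x)$, modified near the endpoints.*

The use of $\sinh$ to make the tails decay double exponentially is the idea of Takahasi and Mori (1974). The new assertion is that no other map has a better constant, even one designed for two known distributions.

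## 3 Density estimation

### 3.1 Accuracy of the series estimate

Let $X_1,\ldots,X_N$ be an independent sample from the transformed density $f$. Write $e_m=\sqrt{m+1/2}\,P_m$ for the orthonormal Legendre polynomials and $\|\cdot\|_0$ for the norm of $L^2[-1,1]$. The series estimate is

$$\hat f(\cdot|M)=\sum_{m<M}\hat b_me_m,\qquad\hat b_m=\frac1N\sum_{i=1}^Ne_m(X_i).$$

Hart's rule selects the $M\in\{2,\ldots,R(N)\}$ that minimizes

$$H(M)=\sum_{m=1}^{M-1}\big[2\widehat{\operatorname{Var}}(\hat b_m)-\hat b_m^2\big],$$

where the usual unbiased variance estimates are used. We assume that $(\log N)^3\le R(N)\le\sqrt N$ for large $N$.

**Theorem 3.1.** *Let $r_N>0$, $N\ge2$, with $r_N/\log N$ nondecreasing. The following statements are equivalent.*

*(a) $\sum_N1/(Nr_N)<\infty$.*

*(b) For some fixed smooth transformation, Hart's cut-off $\hat M$ gives $\|\hat f(\cdot|\hat M)-f\|_0^2=O_P(r_N/N)$ at every finite mixture of admissible densities.*

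*(c) For some fixed smooth transformation, this rate holds at two distinct normal densities with some cut-offs $\hat M$, which may depend on both the sample and the true density.*

### 3.2 Examples

For the map (1), inequality (13) below gives $M_\ell\ge c\ell^{3/2}$, because the interval appearing there has length $O(\ell^{-1/2})$. By (16), a rate valid at two normal densities must then have $r_N\ge c(\log N)^{3/2}$.

For any $\varepsilon>0$, a map of the form (6) improves this to

$$r_N=\log N\,\log\log N\,(\log\log\log N)^{1+\varepsilon}.$$

No fixed smooth map attains $\varepsilon=0$. Likewise, the approximation rate $E_M=O(\exp\{-cM/(\log M(\log\log M)^{1+\varepsilon})\})$ is attainable for every $\varepsilon>0$, while (3) rules out $\varepsilon=0$.

The lower bound does depend on the family. Under $\phi(x)=\log((1+x)/(1-x))$, every translate of the standard logistic distribution function becomes a rational function with no pole on $[-1,1]$. Degree $O(\ell)$ then suffices, and the analogue of (2) fails.

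## 4 Summary

We have determined how far a change of variables can improve polynomial representations of univariate normal data.

- Any two distinct normal distributions force $\sum1/M_\ell\le C$, uniformly over all transformations.
- Every sequence satisfying (5) is attained up to a constant factor, by one map for both light and heavy admissible tails.
- Over a long finite range of accuracies, the optimal constant is $4/\pi^2$.
- For the rates in Theorem 3.1, Hart's rule with a map (6) attains whatever any fixed smooth map and any cut-off can attain at two normal densities.

The lower bounds concern the degree of an expansion. They do not cover estimates that retain a sparse set of high-degree terms.

## A Analytic curves near the binormal curve

In this appendix $G_0$ is standard normal and $G_1$ is a different normal distribution function. Their densities are $g_0$ and $g_1$. The letters $C,c$ denote positive constants that depend at most on $G_1$.

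The argument is a quantitative form of a classical observation: a logarithmic derivative has integer residues, whereas the derivative of a meromorphic function has none.

Let $\rho=G_1\circ G_0^{-1}$ and $\rho_j(z)=\rho^{(j)}(G_0(z))$. Then

$$\rho_1=g_1/g_0=e^Q,\qquad\rho_{j+1}=\rho_j'/g_0,$$

where $Q$ is a polynomial of degree one or two. Any real polynomial $v$ in the $\rho_j$ is a finite sum of polynomials times exponentials of polynomials of degree at most two. If $v\not\equiv0$, then after like terms are collected one term dominates at each end of the real line. Hence

$$e^{-Cz^2}\le|v(z)|\le e^{Cz^2}\qquad\text{for large }|z|. \tag{7}$$

We use (7) only for finitely many fixed $v$.

**Lemma A.1.** *There is a polynomial $\Gamma$ of degree exactly two such that $\Gamma$ and $e^\Gamma$ are real rational functions of $\rho_1,\ldots,\rho_4$.*

*Proof.* Let $\mathcal F_j$ be the field generated over $\mathbb R$ by $\rho_1,\ldots,\rho_j$. We have $E=\rho_2/\rho_1=Q'/g_0\in\mathcal F_2$. The operator $D=(1/Q')\,d/dz=(Eg_0)^{-1}d/dz$ maps $\mathcal F_j$ into $\mathcal F_{j+1}$. Therefore

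$$S=DE/E=(Q''/Q'+z)/Q'\in\mathcal F_3.$$

If $Q'$ is constant, then $z\in\mathcal F_3$ and $E$ is a multiple of $e^{z^2/2}$. Take $\Gamma=z^2/2$.

Otherwise write $Q'=a(z-z_0)$ and $y=1/(z-z_0)$. The functions

$$S_1=aS-1=z_0y+y^2,\qquad S_2=-aDS_1=z_0y^3+2y^4$$

belong to $\mathcal F_4$, and $S_1^2+S_2=y^2(z_0^2+3S_1)$. Thus $y^2\in\mathcal F_4$, and so $Q\in\mathcal F_4$. Take $\Gamma=Q$. □

Choose polynomials $\Pi_0,\Pi_1,\Pi_2$ in four variables whose values at $(\rho_1,\ldots,\rho_4)$ are $v\not\equiv0$, $ve^\Gamma$ and $v\Gamma$. For functions $p,q$ of a variable $w$, put $q_1=q'/p'$, $q_{j+1}=q_j'/p'$ and $\mathbf q=(q_1,\ldots,q_4)$. Fix $k$ so large that

$$V=(p')^k\Pi_0(\mathbf q),\qquad U=(p')^k\Pi_1(\mathbf q),\qquad W=(p')^k\Pi_2(\mathbf q)$$

are polynomials in the derivatives of $p$ and $q$, each divisible by $p'$. Define

$$Y=V(U'V-UV')-U(W'V-WV'),\qquad\text{so that}\quad\frac Y{UV^2}=\frac{U'}U-\frac{V'}V-\Big(\frac WV\Big)'. \tag{8}$$

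Then $Y$ is a fixed polynomial in derivatives of order at most five, and it too is divisible by $p'$. If $p=G_0\circ\zeta$ and $q=G_1\circ\zeta$ for a real analytic $\zeta$, the chain rule gives

$$V=(p')^kv(\zeta),\qquad U=Ve^{\Gamma(\zeta)},\qquad W=V\Gamma(\zeta),\qquad Y=0. \tag{9}$$

The next lemma shows that when $Y$ is merely small, the zeros of $U$ and $V$ nearly cancel.

**Lemma A.2.** *There is an absolute constant $C_0$ with the following property. Let $U,V,W$ be holomorphic near $|w|\le4$, and define $Y$ by (8). Suppose that $\Lambda\ge1$, $\tau\ge C_0\Lambda$ and*

$$\max_{|w|\le4}\max(|U|,|V|)\le e^\Lambda,\quad\max_{|w|\le1}|UV|\ge e^{-\Lambda},\quad\max_{|w|\le2}|Y|\le e^{-5\tau},\quad|U(0)V(0)|\ge e^{-\tau}.$$

*Then $\big|\log|U(0)/V(0)|\big|\le C_0\Lambda$.*

*Proof.* All constants in this proof are absolute. Let $P$ be $U$ or $V$. By the Poisson–Jensen formula, $\Lambda-\log|P|$ is the sum of a nonnegative harmonic function on $|w|<4$ and the Green functions of the zeros of $P$. At some point of the closed unit disc this sum is at most $3\Lambda$. Each zero in $|w|<3$ contributes at least $c$ there, so there are at most $C\Lambda$ such zeros. Harnack's inequalities, applied to the remaining terms, give

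$$\log|P(w)|=\sum_{P(\alpha)=0,\ |\alpha|<3}\log|w-\alpha|+h_P(w),\qquad|h_P|+|\nabla h_P|\le C\Lambda\ \text{ on }|w|\le2. \tag{10}$$

Put $T=UV$. If $T$ is constant, (10) proves the lemma. Otherwise (10) shows that the area integral of $|T'/T|$ over $|w|\le2$ is at most $C\Lambda$. By the coarea formula, there is a regular value $u\in[-2\tau,-2\tau+1]$ of $\log|T|$ whose level set has length at most $C\Lambda$ in that disc.

Let $\Omega$ be a component of $\{|w|<4:\log|T|<u\}$ at distance $r\le1$ from the origin. We have $r>0$ because $u<-\tau$. We claim that

$$\Omega\subset\{r\le|w|<2r\}. \tag{11}$$

If not, $\Omega$ meets every circle of radius $t\in(r,2r)$. Then (10) gives $u\ge\sum_\alpha\log\big|t-|\alpha|\big|-C\Lambda$, where the sum is over the zeros of $T$ in $|w|<3$. Now

$$\frac1r\int_r^{2r}\log|t-x|\,dt\ge\log x-C\qquad(x>0).$$

Indeed, for $x\ge4r$ the integrand is at least $\log(x/2)$, and for $x<4r$ the mean is at least $\log(r/2)-1$. Averaging over $t$ and using (10) at the origin, we obtain $u\ge\log|T(0)|-C\Lambda\ge-\tau-C\Lambda$. This is impossible for large $C_0$, which proves (11).

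The boundary of $\Omega$ consists of smooth closed curves in $|w|\le2$, on which

$$|Y/(UV^2)|=|Y||U|/|T|^2\le e^{\Lambda-\tau}.$$

Integrate the second identity in (8) over this boundary. The term $(W/V)'$ contributes nothing. The numbers of zeros of $U$ and $V$ in $\Omega$ therefore differ by at most $C\Lambda e^{\Lambda-\tau}<1$, so they are equal.

Pair these zeros within each such component. By (11), each pair contributes at most $\log2$ in absolute value to $\log|U(0)/V(0)|$ in (10). Every other zero occurring in (10) has $1<|\alpha|<3$. There are at most $C\Lambda$ zeros in all, and the result follows. □

We can now bound the speed at which an approximate parametrization of the curve $(G_0,G_1)$ enters its tails.

**Lemma A.3.** *There are constants $b\in(0,1)$ and $C_1\ge2$, depending only on $G_1$, with the following property. Let $p,q$ be entire, real on $\mathbb R$, and bounded by $e^\Lambda$ on $|\operatorname{Im}w|\le d$, where $\Lambda\ge C_1$ and $d>0$. Let $z:\mathbb R\to[-\infty,\infty]$ be continuous, with*

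$$|p-G_0\circ z|\le e^{-\ell},\qquad|q-G_1\circ z|\le e^{-\ell}\qquad\text{on }\mathbb R.$$

*If $|z(w')|\le\sqrt\Lambda$, $|z(w'')|\ge b\sqrt\ell$ and $\lambda=|w'-w''|/d$, then*

$$\ell\le C_1\Lambda(1+\lambda)e^{\pi\lambda/2}.$$

*Proof.* Rescale so that $d=8$. We choose positive constants $b_0,b,\varepsilon,1/C_1$ in this order, each sufficiently small in terms of the preceding ones. The constants $C,c$ do not depend on these choices.

Put $\Lambda_1=\Lambda+\log(2+\lambda)\le2\Lambda(1+\lambda)$. We may assume $\Lambda_1\le\varepsilon\ell$, since otherwise the conclusion holds. In particular $\ell$ is large. Let $d_1=8(1+\lambda)/(2+\lambda)\in[4,8)$. By Cauchy's estimates, the first six derivatives of $p$ and $q$, and hence $U,V,Y$, are bounded by $e^{C\Lambda_1}$ on $|\operatorname{Im}w|\le d_1$.

*Step 1: $Y$ is small.* First let $w$ be real with $|z(w)|\le b_0\sqrt\ell$, and put $\delta=e^{-\ell/6}$. On $[w-\delta,w+\delta]$, both $p$ and $G_0\circ z$ differ from $G_0(z(w))$ by at most $2e^{-\ell}+\delta e^{C\Lambda_1}$. This is less than the minimum of $g_0$ on $[z(w)-1,z(w)+1]$. Hence $\zeta=G_0^{-1}\circ p$ is defined on $[w-\delta,w+\delta]$, and both $\zeta$ and $z$ stay within 1 of $z(w)$ there.

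By (7), the function $u=q-\rho\circ p$ satisfies $|u|\le e^{-\ell+Cb_0^2\ell}$ and $|u^{(6)}|\le e^{Cb_0^2\ell}$ on this interval. Taylor's formula and equivalence of norms on $\mathcal P_5$ give, for $j\le5$,

$$|u^{(j)}(w)|\le C\big(\delta^{-j}\max|u|+\delta^{6-j}\max|u^{(6)}|\big)\le e^{-\ell/6+Cb_0^2\ell}.$$

Consequently $U(w)$, $V(w)$ and $Y(w)$ are within $e^{-\ell/7}$ of the values in (9).

Next let $|z(w)|>b_0\sqrt\ell$. One of the nonnegative functions $p+e^{-\ell}$ and $1+e^{-\ell}-p$ is at most $3e^{-b_0^2\ell/2}$ at $w$. A nonnegative function $u$ on $\mathbb R$ satisfies $(u')^2\le2u\sup|u''|$, so $|p'(w)|\le e^{C\Lambda_1-b_0^2\ell/4}$. Since $Y$ is divisible by $p'$, we get $|Y(w)|\le e^{-b_0^2\ell/5}$.

The last bound therefore holds on all of $\mathbb R$. The three lines theorem gives

$$|Y|\le e^{-5\tau}\ \text{ on }|\operatorname{Im}w|\le2,\qquad\tau=b_0^2\ell/60. \tag{12}$$

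*Step 2: two reference points.* Between $w'$ and $w''$ there is an interval that $|z|$ maps onto $[\sqrt\Lambda,b\sqrt\ell]$. On it $\zeta$ is defined and $|\zeta-z|\le1$. By the mean value theorem, it contains points $w_0,w_1$ at which $|\zeta'|\ge1/(8\lambda)$ and

$$|\zeta(w_0)|\in[\sqrt\Lambda+1,\sqrt\Lambda+2],\qquad|\zeta(w_1)|\in[b\sqrt\ell-2,b\sqrt\ell-1].$$

We have $p'=g_0(\zeta)\zeta'$. By (7), the values of $U$ and $V$ in (9) thus have modulus at least $\exp(-C\zeta^2-C\Lambda_1)$ at both points. The errors $e^{-\ell/7}$ are negligible in comparison. Since $\Gamma$ has degree two, it follows that

$$|UV(w_0)|\ge e^{-C\Lambda_1},\qquad|UV(w_1)|\ge e^{-Cb^2\ell}\ge e^{-\tau},\qquad\big|\log|U(w_1)/V(w_1)|\big|\ge cb^2\ell.$$

*Step 3: propagation along the strip.* For a suitable $C$, the function $u=C\Lambda_1-\log|UV|$ is nonnegative and superharmonic on $|\operatorname{Im}w|<d_1$. Let $\mu$ be its minimum on $|w-w_1|\le1$. The Green function of the strip,

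$$\mathcal G(w)=\log\Big|\coth\frac{\pi(w-w_1)}{4d_1}\Big|,$$

is at most $C$ on the boundary of this disc. The minimum principle gives $u\ge c\mu\mathcal G$ outside the disc. Moreover,

$$\mathcal G(w_0)\ge e^{-\pi|w_0-w_1|/(2d_1)}\ge e^{-\pi(1+\lambda)/2}.$$

Since $u(w_0)\le C\Lambda_1$, we get $\mu\le C\Lambda_1e^{\pi\lambda/2}$. This bound is immediate if $w_0$ lies in the disc.

Together with (12) and Step 2, this verifies the four displayed hypotheses of Lemma A.2, centered at $w_1$, with $\Lambda_2=C\Lambda_1e^{\pi\lambda/2}$ in place of $\Lambda$. Either $\tau<C_0\Lambda_2$, or that lemma gives $cb^2\ell\le C_0\Lambda_2$. In both cases the conclusion follows for large $C_1$. □

## B Proofs of the theorems

For the lower bounds we may assume that $G_0$ is standard normal, by composing $\phi$ with an increasing affine map. We apply Lemma A.3 with $z(\theta)=\phi(\cos\theta)$, where $\phi(\pm1)=\pm\infty$, and with $p,q$ the approximating polynomials evaluated at $\cos\theta$. Recall Bernstein's bound: a trigonometric polynomial of degree $M$ satisfies $|p(\theta)|\le e^{M|\operatorname{Im}\theta|}\max_{\mathbb R}|p|$.

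*Proof of Theorem 2.1.* Fix $0<\varepsilon<\min(b^2,1/(10C_1))$. For $\ell\ge C_1/\varepsilon$ let

$$I_\ell=\{\theta\in(0,\pi):\sqrt{\varepsilon\ell}\le z(\theta)\le b\sqrt\ell\}.$$

Take $\Lambda=\varepsilon\ell$ and $d=(\Lambda-1)/M_\ell$. The approximants of degree $M_\ell$ are bounded by 2 on $\mathbb R$, and hence by $e^\Lambda$ on $|\operatorname{Im}\theta|\le d$. Lemma A.3, applied to the endpoints of $I_\ell$, gives $(1+\lambda)e^{\pi\lambda/2}>10$. Hence $\lambda>1$, and so

$$|I_\ell|\ge\frac{\varepsilon\ell}{2M_\ell}. \tag{13}$$

A point $\theta$ belongs to $I_\ell$ only if $z(\theta)^2/b^2\le\ell\le z(\theta)^2/\varepsilon$. The sum of $1/\ell$ over this range is at most $1+\log(b^2/\varepsilon)$. Therefore

$$\sum_{\ell\ge C_1/\varepsilon}\frac1{M_\ell}\le\frac2\varepsilon\sum_\ell\frac{|I_\ell|}\ell\le\frac{2\pi}\varepsilon\Big(1+\log\frac{b^2}\varepsilon\Big).$$

The omitted terms contribute at most $C_1/\varepsilon$. □

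*Proof of Theorem 2.2.* Replace $n_\ell$ by $\min(n_\ell,\ell^2)$. Then $\ell\le n_\ell\le\ell^2$, the ratio $n_\ell/\ell$ is still nondecreasing, and $a_j=2^j/n_{2^j}$. We may assume $\eta<1/10$. Constants now depend only on $B,\beta,\eta$.

If $\kappa\ge1$ and $|y|\le\sqrt{1+t^2}/10$, then $\kappa^2+(t+iy)^2=(\kappa^2+t^2)(1+\omega)$ with $|\omega|\le0.21$. In this region the series (6) therefore converges uniformly, and its sum is holomorphic in the interior. On $\mathbb R$ we have $\psi'>0$ and $\psi(\pm\infty)=\pm1$, which proves the first assertion. Since $s'(t)=(1+t^2)^{-3/2}$ and $\operatorname{Re}(1+\omega)^{-3/2}\ge1/2$, we also have, in the same region,

$$\operatorname{Im}\psi(t+iy)\ge y\psi'(t)/2\qquad(y\ge0). \tag{14}$$

Let $y(t)=\eta$ in case (L) and $y(t)=\eta\sqrt{1+t^2}$ in case (H). For $\xi>0$, (14) and the decay of $h$ allow us to move the integral for the characteristic function of $f$,

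$$\chi(\xi)=\int h(t)e^{i\xi\psi(t)}\,dt,$$

to the contour $t+iy(t)$. Given $\ell$, put $J=\lfloor\log_2\ell\rfloor$. Let $T=K(J+1)$ in case (L) and $T=K2^J$ in case (H). For a large constant $K\ge2$, the part $|t|>T$ contributes at most $e^{-3\ell}$.

For $|t|\le T$ we claim that $y(t)\psi'(t)\ge ca_J$. In case (L), use the first terms in (6) with $(J+1)/2\le j+1\le J+1$. There are at least $(J+1)/2$ of them, and each has derivative at least $a_Js'(2K)/(2A(J+1))$. In case (H), take the largest $j\le J$ with $2^j\le\sqrt{1+t^2}$. Then $|t|/2^j\le K$, and the second term with this index suffices.

Because $a_J\ge\ell/n_\ell$, we obtain

$$|\chi(\xi)|\le e^{-3\ell}+Ce^{-c|\xi|\ell/n_\ell}\le2e^{-3\ell}\qquad\text{for }|\xi|\ge\xi_\ell:=K_1n_\ell,$$

with a constant $K_1\ge1$. Consequently

$$\int_{|\xi|\ge\xi_\ell}|\chi|\le C\sum_{j\ge\ell}(j+1)^2e^{-3j}\le Ce^{-2\ell}.$$

Truncate the Fourier inversion formula for $f$ at $\xi_\ell$, and replace $e^{-i\xi x}$ by its Taylor polynomial of degree less than $M=\lceil e^2\xi_\ell\rceil$. For $|x|\le1$, the replacement costs at most $\xi_\ell^{M+1}/M!\le\xi_\ell e^{-M}\le e^{-2\ell}$. The total error $Ce^{-2\ell}$ is at most $e^{-\ell}/2$ for all $\ell\ge\ell_0$, where $\ell_0$ is a constant. For $\ell<\ell_0$ use the polynomial constructed for $\ell_0$, whose degree is at most $C\ell_0^2$. □

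*Proof of Theorem 2.3.* Suppose that $M_\ell(\phi)\le K\ell$ for $L_1\le\ell\le L_2$. Let $p_\ell,q_\ell$ be the corresponding trigonometric approximants, and put $d=(1-1/L_1)/K$. On $|\operatorname{Im}\theta|\le d$, Bernstein's bound gives

$$|p_{L_1}|\le2e^{L_1},\qquad|p_{\ell+1}-p_\ell|\le2e^{1-\ell/L_1}.$$

Summation shows that $|p_{L_2}|\le e^{2L_1}$ there, and the same holds for $q_{L_2}$.

Let $\theta'\in(0,\pi)$ satisfy $z(\theta')=0$. One of the two points of $(0,\pi)$ at which $z=\pm b\sqrt{L_2}$ is within $\pi/2$ of $\theta'$. Lemma A.3, with $\Lambda=2L_1$ and $\ell=L_2$, therefore gives

$$\frac{L_2}{2C_1L_1}\le\Big(1+\frac\pi{2d}\Big)\exp\frac{\pi^2}{4d}.$$

Thus $K\ge(4/\pi^2-o(1))\log(L_2/L_1)$, uniformly in $\phi$.

For the upper bound, fix $\delta\in(0,1)$ and put $\eta=(1-\delta)\pi/4$. Constants may now depend on $\delta$ and on the two distributions. Let $Z$ have either distribution, and let $h$ be the density of $\operatorname{arsinh}(Z/\kappa)$. By (4),

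$$|h(t+iy)|\le C\kappa\cosh t\,\exp(C\kappa^2-c\kappa^2\sinh^2t),\qquad|y|\le\eta.$$

A contour shift shows that $\Theta=\pi/2-\gamma^{-1}\operatorname{arsinh}(Z/\kappa)$ satisfies

$$|\mathbb Ee^{im\Theta}|\le C\exp(C\kappa^2-\eta m/\gamma),\qquad m\ge1. \tag{15}$$

Choose $\kappa$ so that the term $C\kappa^2$ in (15) equals $\delta L_1/2$. Choose $\gamma$ so that $\kappa\sinh(\gamma\pi/2)=2K_2\sqrt{L_2}$, where $K_2$ is a large constant. Then $\gamma=\pi^{-1}\log(L_2/L_1)+O(1)$, and eventually $\kappa,\gamma\ge1$. Let $\phi$ be any transformation that agrees with $\kappa\sinh(\gamma\arcsin x)$ wherever the latter has modulus at most $K_2\sqrt{L_2}$.

Consider the function

$$J(\theta,u)=\frac u\pi+\frac2\pi\sum_{m\ge1}\frac{\sin mu\,\cos m\theta}m.$$

The partial sums of the series are uniformly bounded, and $J(\theta,u)=\mathbf 1\{\theta<u\}$ for distinct $\theta,u\in(0,\pi)$. When $|Z|\le K_2\sqrt{L_2}$, we have $\Theta\in(0,\pi)$ and $\phi^{-1}(Z)=\cos\Theta$. The transformed distribution function therefore satisfies

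$$|F(\cos\theta)-\mathbb EJ(\theta,\Theta)|\le\mathbb E\big[(C+|Z|)\mathbf 1\{|Z|>K_2\sqrt{L_2}\}\big]\le e^{-L_2}/2.$$

Truncate the cosine series $\mathbb EJ(\theta,\Theta)$ at degree $M=\lceil(1+\delta)\gamma\ell/\eta\rceil$. By (15), for $\ell\ge L_1$ and large $L_1$ the error is at most

$$Ce^{\delta L_1/2}\sum_{m>M}\frac{e^{-\eta m/\gamma}}m\le Ce^{\delta L_1/2-(1+\delta)\ell}\le e^{-\ell}/2.$$

Hence $M_\ell/\ell\le(1+\delta)\gamma/\eta+1$ throughout the range. Letting $\delta\to0$ completes the proof. □

*Proof of Theorem 3.1.* We first record some moment bounds for $f\in L^2$. Put $b_m=\int e_mf$, $f_M=\sum_{m<M}b_me_m$ and $\boldsymbol\xi_i=(e_m(X_i)-b_m)_{m<M}$. Let $\boldsymbol\Sigma$ be the covariance matrix of $\boldsymbol\xi_i$, and define

$$\sigma(M)=\operatorname{tr}\boldsymbol\Sigma,\qquad S(M)=\frac1N\Big|\sum_i\boldsymbol\xi_i\Big|^2.$$

Both are nondecreasing in $M$, and $\|\hat f(\cdot|M)-f\|_0^2=S(M)/N+\|f_M-f\|_0^2$.

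The kernel $K_M=\sum_{m<M}e_m^2$ satisfies $cM\le K_M\le M^2/2$ on $[-1,1]$. The upper bound follows from $|P_m|\le1$. For the lower bound, apply $K_M(x)\ge p(x)^2/\|p\|_0^2$ to the Chebyshev sum $p=\sum_{m<M}T_m(x)T_m$. Here $\|p\|_0^2\le\pi p(x)$, and $p(x)\ge cM$ because $T_m^2+T_{2m}^2\ge7/16$.

It follows that $\sigma(M)\ge cM-\|f\|_0^2$ and $|\boldsymbol\xi_i|^2\le2M^2$. For $M\le\sqrt N$ we thus have

$$\mathbb ES(M)=\sigma(M),\qquad\operatorname{Var}S(M)\le\frac{\mathbb E|\boldsymbol\xi_1|^4}N+2\operatorname{tr}\boldsymbol\Sigma^2\le2\sigma(M)+2\operatorname{tr}\boldsymbol\Sigma^2.$$

*(c) implies (a).* Both transformed densities must lie in $L^2$. Choose $K$ so that, at both densities and for all large $N$, the integrated square error exceeds $Kr_N/N$ with probability less than $1/20$. Choose $K_1\ge1$ so that $M=\lceil K_1r_N\rceil$ satisfies $\sigma(M)\ge\max(1,2Kr_N)$ at both densities.

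Suppose that $M\le\sqrt N$. Since $\operatorname{tr}\boldsymbol\Sigma^2\le\sigma(M)^2$, we have $\mathbb ES(M)^2\le5\sigma(M)^2$. The Paley–Zygmund inequality gives $\mathbb P(S(M)>Kr_N)\ge1/20$. For some sample, therefore, $S(M)>Kr_N$ while the error is at most $Kr_N/N$. This forces $\hat M<M$, and hence

$$\|f_M-f\|_0^2\le Kr_N/N\le KN^{-1/2}.$$

For large $N$, the $L^1$ error of $f_M$ is then at most $N^{-1/5}$ at both densities. Whether or not $M\le\sqrt N$, we conclude that

$$r_N\ge c\min\big(\sqrt N,\ M_{\lfloor(\log N)/5\rfloor}(\phi)\big) \tag{16}$$

for large $N$. The sum of $1/N$ over the integers with a given value of $\lfloor(\log N)/5\rfloor$ is at most 6. Statement (a) now follows from Theorem 2.1.

*(a) implies (b).* Replacing $r_N$ by $\min(r_N,(\log N)^2)$ preserves the assumptions. Put $\nu(N)=r_N/\log N$ and $n_\ell=K\ell\,\nu(\lceil e^{\ell/2}\rceil)$. Grouping the terms of (a) into the ranges $e^{(\ell-1)/2}<N\le e^{\ell/2}$ shows that (5) holds for large $K$. Use the transformation (6). By Theorem 2.2 with $\ell=\lceil\log N\rceil$, the density $f$ is bounded, and

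$$\|f_{M_*}-f\|_0^2\le1/N\qquad\text{for }M_*=\lceil Cr_N\rceil.$$

Here $M_*\to\infty$, and $M_*\le R(N)$ for large $N$.

The eigenvalues of $\boldsymbol\Sigma$ and the increments of $\sigma$ are at most $\|f\|_\infty$. Thus $\operatorname{Var}S(M)\le C\sigma(M)$ for $M\le R(N)$. The nondecreasing sequence

$$\hat\sigma(M)=N\sum_{m<M}\widehat{\operatorname{Var}}(\hat b_m)=\frac{\sum_i|\boldsymbol\xi_i|^2-S(M)}{N-1}$$

also has mean $\sigma(M)$ and variance at most $C\sigma(M)$.

Choose a grid from $M_*$ to $R(N)$ along which $\sigma$ grows by factors between 1.01 and 1.02, except that the last factor may be smaller. By Chebyshev's inequality, $S$ and $\hat\sigma$ are within 5% of $\sigma$ at every grid point with probability $1-O(1/\sigma(M_*))\to1$. On this event, monotonicity puts both between $0.9\sigma$ and $1.1\sigma$ throughout $[M_*,R(N)]$.

On the same event we use $H(\hat M)\le H(M_*)$. If $\hat M\le M_*$, it gives

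$$N\|\hat f(\cdot|\hat M)-\hat f(\cdot|M_*)\|_0^2\le2\hat\sigma(M_*).$$

If $\hat M>M_*$, it gives, for large $N$,

$$1.8\sigma(\hat M)-2.2\sigma(M_*)\le N\sum_{M_*\le m<\hat M}\hat b_m^2\le\big(S(\hat M)^{1/2}+1\big)^2\le1.2\sigma(\hat M),$$

so that $\sigma(\hat M)\le4\sigma(M_*)$. In both cases the integrated square error is $O(\sigma(M_*)/N)=O(r_N/N)$.

Finally, (b) implies (c) because normal densities are admissible. □
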